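# Sharp inertial caps for the alternated inertial relaxed Tseng method on nonlinear, affine and polyhedral problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the alternated inertial relaxed Tseng method for a quasi-monotone variational inequality and finitely many demimetric operators. Its inertial coefficient is bounded by an arbitrary number $\theta$, and the length of its $m$th extrapolation is bounded by a cap $\epsilon_m$. Under Minty and demiclosedness conditions, we prove weak convergence when $\sum\epsilon_m^2<\infty$. For affine problems in Hilbert space with stationary parameters, we prove strong convergence when $\epsilon_m=O(m^{-1/2})$. For polyhedral problems in finite dimension, including the LASSO model of image restoration, $\epsilon_m\to0$ is enough. For nonincreasing caps, stationary parameters and $\theta$ above an explicit bound, each of the three conditions is also necessary for convergence on its whole class.

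*2020 Mathematics Subject Classification:* 47H09, 47J25, 65K15.

*Keywords:* Variational inequality problem, fixed point, alternated inertia, Tseng method, over-relaxation, strong convergence.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal G\subset\mathcal H$ is nonempty, closed and convex, and $\mathcal K:\mathcal H\to\mathcal H$ is $L$-Lipschitz. The variational inequality problem (VIP) is to

$$\text{find }u\in\mathcal G\quad\text{with}\quad\langle\mathcal Ku,v-u\rangle\ge0\quad\text{for all }v\in\mathcal G.\tag{1.1}$$

Its solution set is written $\mathcal V$. Given operators $S_1,\dots,S_N$ with fixed point sets $F(S_i)$, we look for a point of $\Gamma=\mathcal V\cap\bigcap_iF(S_i)$.

For monotone $\mathcal K$, the extragradient method of Korpelevich [16] solves (1.1) with two projections per step. Tseng's method [27] needs only one:

$$v_m=P_{\mathcal G}(u_m-\lambda\mathcal Ku_m),\qquad u_{m+1}=v_m+\lambda(\mathcal Ku_m-\mathcal Kv_m).\tag{1.2}$$

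Inertial methods take such a step from the point $u_m+\theta_m(u_m-u_{m-1})$; see Alvarez and Attouch [3]. Mu and Peng [19] proposed extrapolating only at every second step. Iutzeler and Hendrickx [14] extended this alternated inertia to averaged operators, and Shehu and Iyiola [25] and Ogbuisi et al. [22] applied it to pseudomonotone VIPs. These results bound $\theta_m$ by a constant small enough to make the even iterates Fejér monotone.

Ofem et al. [21] combined alternation with a different rule:

$$\theta_m=\min\Big\{\theta,\frac{\epsilon_m}{\|u_m-u_{m-1}\|}\Big\}.\tag{1.3}$$

Here $\theta>0$ is arbitrary, and we call $\epsilon_m$ the *cap*. They require $\epsilon_m=o(\alpha_m)$ for a relaxation parameter $\alpha_m$ with a positive limit, which amounts to $\epsilon_m\to0$. This is much less than perturbation theory asks for. For instance, the results of Cortild and Peypouquet [11] require summable perturbations for quasi-nonexpansive operators, and square summable ones for quasi-contractions. We shall see that $\epsilon_m\to0$ is in fact too little in general (Remark 6.6). This leads to the following question.

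**Question:** When alternated inertia has a large coefficient, exactly how fast must the caps decay?

The answer depends on the structure of the problem. Under Assumption 3.1, which includes a Minty condition and demiclosedness, we obtain the following results.

| Problems | Condition on the caps | Convergence | Sufficiency | Necessity |
|---|---|---|---|---|
| General | $\sum\epsilon_m^2<\infty$ | weak | Theorem 4.2 | Example 6.3 |
| Affine, with stationary parameters | $\epsilon_m=O(m^{-1/2})$ | strong | Theorem 5.2 | Example 6.4 |
| Polyhedral, in finite dimension | $\epsilon_m\to0$ | strong | Theorem 5.4 | Example 6.2 |

Sufficiency holds for every $\theta>0$. Necessity is proved for nonincreasing caps, stationary parameters and $\theta\ge2/(\alpha\phi)$, where $\alpha$ and $\phi$ are the relaxation parameters. In that setting, the cap $m^{-1/2}$ gives norm convergence on every affine problem, but unbounded iterates on a monotone problem in $\mathbb R^3$.

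Sufficiency in the first row follows from a quasi-Fejér estimate, like the one for normalized subgradient steps in Alber et al. [2]. The other two rows lie beyond such estimates, because the accumulated error $\sum\epsilon_m^2$ may be infinite.

The affine result comes from a theorem on arbitrary linear averaged operators (Theorem 5.1). Baillon, Bruck and Reich [6] proved that the powers of such an operator converge strongly. Bartz, Bauschke and Gao [7] recently extended this to variable relaxation parameters in the classical range. We allow parameters outside that range by any fixed factor, provided that the excess step has length $O(m^{-1/2})$.

Over-relaxations of prescribed length also appear in the cutter methods of Bauschke et al. [10] and Kolobov et al. [15]. There they give finite termination under an interior point condition. We assume no interior point.

Section 2 collects tools and Section 3 states the algorithm. Weak convergence is proved in Section 4 and strong convergence in Section 5. Section 6 contains the examples that prove sharpness, Section 7 treats image restoration, and Section 8 concludes.

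## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The normal cone of a closed convex set $C$ at $v$ is $\mathcal N_C(v)$, so that $x-P_Cx\in\mathcal N_C(P_Cx)$. A *contraction* is a linear operator of norm at most one.

**Definition 2.1.** An operator $S:\mathcal H\to\mathcal H$ is

(a) *quasi-monotone* if $\langle Su,v-u\rangle>0$ implies $\langle Sv,v-u\rangle\ge0$;

(b) *$\tau$-demimetric* [26], where $\tau<1$, if $F(S)\neq\emptyset$ and
$$2\langle u-p^*,u-Su\rangle\ge(1-\tau)\|u-Su\|^2\qquad(u\in\mathcal H,\ p^*\in F(S));$$

(c) *demiclosed at zero* if $u_k\rightharpoonup u$ and $Su_k\to0$ imply $Su=0$;

(d) *piecewise affine* if $\dim\mathcal H<\infty$, $S$ is continuous, and its graph is a finite union of polyhedra.

The Minty solution set is
$$\mathcal V_D=\{u\in\mathcal G:\langle\mathcal Kv,v-u\rangle\ge0\text{ for all }v\in\mathcal G\}.$$
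It is closed and convex, and continuity of $\mathcal K$ gives $\mathcal V_D\subset\mathcal V$. The fixed point set of a demimetric operator is also closed and convex, since it is the intersection of the half-spaces in (b).

**Lemma 2.2.** ([8]) (i) *Suppose that nonnegative sequences satisfy $a_{m+1}\le(1+c_m)a_m-b_m+d_m$ with $\sum(c_m+d_m)<\infty$. Then $\{a_m\}$ converges and $\sum b_m<\infty$.*

(ii) (Opial) *Let $C\ne\emptyset$. If $\lim\|x_m-p^*\|$ exists for every $p^*\in C$ and all weak sequential cluster points of $\{x_m\}$ lie in $C$, then $\{x_m\}$ converges weakly to a point of $C$.*

**Lemma 2.3.** (von Neumann [20]) *If $T$ is a contraction and $f$ is a real polynomial, then $\|f(T)\|\le\max\{|f(z)|:z\in\mathbb C,\ |z|\le1\}$.*

**Lemma 2.4.** ([13], [24, Section 19]) *In a Euclidean space, linear images of polyhedra are polyhedra, and a convex finite union of polyhedra is a polyhedron. Two disjoint nonempty polyhedra have positive distance. If two polyhedra $P_1,P_2$ meet, then there is $\kappa$ such that $\operatorname{dist}(\xi,P_1\cap P_2)\le\kappa\operatorname{dist}(\xi,P_2)$ for all $\xi\in P_1$.*

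The next lemma is a standard perturbation argument; compare Liu and Yang [17].

**Lemma 2.5.** *Let $\mathcal K$ be quasi-monotone. Suppose that $v_k\in\mathcal G$, $v_k\rightharpoonup u$, $\inf_k\|\mathcal Kv_k\|>0$, and $\liminf_k\langle\mathcal Kv_k,y-v_k\rangle\ge0$ for all $y\in\mathcal G$. Then $u\in\mathcal V_D$.*

*Proof.* Fix $y\in\mathcal G$ and choose $\eta_k\to0$ with $\langle\mathcal Kv_k,y-v_k\rangle+\eta_k>0$. The points $y_k=y+\eta_k\mathcal Kv_k/\|\mathcal Kv_k\|^2$ converge to $y$ and satisfy $\langle\mathcal Kv_k,y_k-v_k\rangle>0$. Hence $\langle\mathcal Ky_k,y_k-v_k\rangle\ge0$, and in the limit $\langle\mathcal Ky,y-u\rangle\ge0$. □

## 3. The algorithm

**Assumption 3.1.**

**Condition A.**

1. $\mathcal K$ is quasi-monotone, $L$-Lipschitz and demiclosed at zero.
2. Each $S_i$ is $\tau$-demimetric, and $I-S_i$ is demiclosed at zero.
3. $\emptyset\ne\Gamma\subset\mathcal V_D$.

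**Condition B.**

1. $\lambda_1,\theta,\epsilon_m>0$, $\ \mu,\phi\in(0,1)$, and $0<\beta<1/(1+\mu)$.
2. $\alpha_m\in(0,1)$, $\ \inf\alpha_m>0$, and $0<\inf\gamma_m\le\sup\gamma_m<1-\tau$.
3. $p_m,\delta_m\ge1$, $\ \chi_m\ge0$, $\ p_m\to1$, and $\sum(\delta_m-1+\chi_m)<\infty$.

**Algorithm 3.2.** ([21]) Choose $u_0,u_1\in\mathcal H$ and repeat the following steps for $m\ge1$. A quotient with zero denominator is read as $+\infty$.

**Step 1.** If $m$ is even, put $w_m=u_m$. If $m$ is odd, put $w_m=u_m+\theta_m(u_m-u_{m-1})$ with $\theta_m$ from (1.3). Then set
$$v_m=P_{\mathcal G}(w_m-\beta\lambda_m\mathcal Kw_m),\qquad\lambda_{m+1}=\min\Big\{\frac{\mu p_m\|w_m-v_m\|}{\|\mathcal Kw_m-\mathcal Kv_m\|},\ \chi_m+\delta_m\lambda_m\Big\}.$$

**Step 2.** Set
$$d_m=w_m-v_m-\beta\lambda_m(\mathcal Kw_m-\mathcal Kv_m),\qquad z_m=w_m-\phi d_m,$$
$$h_{m,i}=z_m-S_iz_m,\qquad t_m=z_m-\frac{\gamma_m}N\sum_{i=1}^Nh_{m,i}.$$

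**Step 3.** Set $u_{m+1}=(1-\alpha_m)w_m+\alpha_mt_m$.

**Remark 3.3.** (1) Our $\gamma_m$ is the product $\beta_m\psi_m$ of [21]. We have added to the assumptions of [21] the demiclosedness of $\mathcal K$, the inclusion $\Gamma\subset\mathcal V_D$, the bounds on $\gamma_m$, and the full limit $p_m\to1$.

Demiclosedness holds if $\mathcal K$ is monotone or sequentially weakly continuous, and hence always in finite dimension. The inclusion holds if $\mathcal K$ is pseudomonotone. By Lemma 2.5, it also holds if $\mathcal K$ has no zero in $\Gamma$. It implies that $\Gamma=\mathcal V_D\cap\bigcap_iF(S_i)$ is closed and convex.

(2) We have $\min\{\mu/L,\lambda_m\}\le\lambda_{m+1}\le\delta_m\lambda_m+\chi_m$. So $\{\lambda_m\}$ has a positive limit by Lemma 2.2.

(3) Put $r_m=w_m-u_{m+1}$. Let $\vartheta_m=\theta_{m+1}$ for even $m$, and $\vartheta_m=0$ for odd $m$. Then alternated inertia is an over-relaxation:
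$$w_{m+1}=w_m-(1+\vartheta_m)r_m,\qquad0\le\vartheta_m\le\theta,\qquad\vartheta_m\|r_m\|\le\epsilon_{m+1}.\tag{3.1}$$
Also $\|u_m-w_m\|\le\epsilon_m$, so when $\epsilon_m\to0$ it suffices to prove convergence of $\{w_m\}$.

**Definition 3.4.** The problem is *affine* if $\mathcal G$ is a closed affine subspace and $\mathcal K,S_1,\dots,S_N$ are continuous affine maps. It is *polyhedral* if $\dim\mathcal H<\infty$, $\mathcal G$ is a polyhedron, and these maps are piecewise affine.

The parameters are *stationary* if $\alpha_m\equiv\alpha$, $\gamma_m\equiv\gamma$, $p_m\equiv\delta_m\equiv1$, $\chi_m\equiv0$ and $\lambda_1L\le\mu$. In that case $\lambda_m\equiv\lambda_1$.

## 4. Convergence analysis

Define the residual $e_m\ge0$ by $e_m^2=\|w_m-v_m\|^2+\sum_i\|h_{m,i}\|^2$.

**Lemma 4.1.** *Under Assumption 3.1 there are $m_0$ and $\rho\in(0,1]$ such that, for $m\ge m_0$ and $p^*\in\Gamma$,*
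$$g_m:=\frac{d_m}{\beta\lambda_m}\in\mathcal Kv_m+\mathcal N_{\mathcal G}(v_m),\qquad\|d_m\|\le\tfrac32e_m,\tag{4.1}$$
$$\|u_{m+1}-p^*\|^2\le\|w_m-p^*\|^2-\rho\big(e_m^2+\|r_m\|^2\big),\tag{4.2}$$
$$\|w_{m+1}-p^*\|^2\le\|w_m-p^*\|^2-\rho e_m^2+\tfrac2\rho\epsilon_{m+1}^2.\tag{4.3}$$
*For stationary parameters, one can take $m_0=1$ and $\rho$ independent of the starting points.*

*Proof.* The step size rule gives
$$\beta\lambda_m\|\mathcal Kw_m-\mathcal Kv_m\|\le\beta\mu p_m\frac{\lambda_m}{\lambda_{m+1}}\|w_m-v_m\|.$$
The coefficient on the right tends to $\beta\mu<1/2$. Choose $m_0$ so that it is at most $1/2$ for $m\ge m_0$. This bounds $\|d_m\|$. The inclusion in (4.1) follows from $w_m-\beta\lambda_m\mathcal Kw_m-v_m\in\mathcal N_{\mathcal G}(v_m)$.

Since $p^*\in\mathcal V_D$, that inclusion yields $\langle d_m,v_m-p^*\rangle\ge0$. Hence
$$\begin{aligned}2\langle d_m,w_m-p^*\rangle&\ge2\langle d_m,w_m-v_m\rangle\\&=\|d_m\|^2+\|w_m-v_m\|^2-\beta^2\lambda_m^2\|\mathcal Kw_m-\mathcal Kv_m\|^2\\&\ge\|d_m\|^2+\tfrac34\|w_m-v_m\|^2.\end{aligned}$$
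As $\phi<1$, it follows that
$$\|z_m-p^*\|^2\le\|w_m-p^*\|^2-\tfrac34\phi\|w_m-v_m\|^2.$$
Definition 2.1(b) and convexity of the squared norm give
$$\|t_m-p^*\|^2\le\|z_m-p^*\|^2-\frac{\gamma_m(1-\tau-\gamma_m)}N\sum_i\|h_{m,i}\|^2.$$
By Step 3 and Condition B, we get $\|u_{m+1}-p^*\|^2\le\|w_m-p^*\|^2-ce_m^2$ for a constant $c>0$. Moreover,
$$r_m=\alpha_m\Big(\phi d_m+\frac{\gamma_m}N\sum_ih_{m,i}\Big),\tag{4.4}$$
so $\|r_m\|$ is at most a constant times $e_m$. This proves (4.2).

Inequality (4.2) can be written as $2\langle r_m,w_m-p^*\rangle\ge(1+\rho)\|r_m\|^2+\rho e_m^2$. Therefore (3.1) gives
$$\|w_{m+1}-p^*\|^2\le\|w_m-p^*\|^2-\rho e_m^2+(1+\vartheta_m)(\vartheta_m-\rho)\|r_m\|^2.$$
The last term is nonpositive if $\vartheta_m\le\rho$. Otherwise it is at most $(1+1/\rho)\vartheta_m^2\|r_m\|^2\le2\epsilon_{m+1}^2/\rho$. □

**Theorem 4.2.** *Let Assumption 3.1 hold and $\sum\epsilon_m^2<\infty$. Then $\{u_m\}$ converges weakly to a point of $\Gamma$.*

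*Proof.* By (4.3) and Lemma 2.2(i), $\lim\|w_m-p^*\|$ exists for each $p^*\in\Gamma$, and $e_m\to0$. Let $w_{m_k}\rightharpoonup u$. Then $v_{m_k}\rightharpoonup u$ and $z_{m_k}\rightharpoonup u$. Thus $u\in\mathcal G$, and $u\in F(S_i)$ for all $i$ by demiclosedness.

For $y\in\mathcal G$, (4.1) gives
$$\langle\mathcal Kv_m,y-v_m\rangle\ge\langle g_m,y-v_m\rangle\to0.$$
If $\liminf\|\mathcal Kv_{m_k}\|>0$, then $u\in\mathcal V_D$ by Lemma 2.5. Otherwise $\mathcal Ku=0$ by demiclosedness. In both cases $u\in\Gamma$, and Lemma 2.2(ii) applies. □

## 5. Strong convergence without square summability

We begin with a theorem on linear operators. Its proof applies powers of a resolvent to the iterates. The resulting norms decay faster than geometrically in the power, but they are also asymptotically log-convex, and this forces them to vanish. Log-convexity is a classical way to exclude fast decay; see Agmon and Nirenberg [1].

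**Theorem 5.1.** *Let $T:\mathcal H\to\mathcal H$ be linear, let $R=I-T$, and suppose that for some $\rho\in(0,1]$,*
$$\|Ty\|^2\le\|y\|^2-\rho\|Ry\|^2\qquad(y\in\mathcal H).\tag{5.1}$$
*Let $x_{k+1}=x_k-(1+\vartheta_k)Rx_k$, where $0\le\vartheta_k\le\theta<\infty$ and $\vartheta_k\|Rx_k\|=O(k^{-1/2})$. Then $x_k\to P_{F(T)}x_1$.*

*Proof.* Since $T$ is a contraction, $F(T)=F(T^*)$. So $\mathcal H$ is the orthogonal sum of $F(T)$ and $\overline{\operatorname{ran}R}$. The iteration leaves the first component unchanged. We may therefore assume $x_1\in\overline{\operatorname{ran}R}$ and prove that $x_k\to0$.

Condition (5.1) reads $2\langle Ry,y\rangle\ge(1+\rho)\|Ry\|^2$. Put $c=\rho/2$ and $U=I-cR$. Then
$$\|Uy\|^2\le\|y\|^2-c\langle Ry,y\rangle,\tag{5.2}$$
so $U$ is a contraction. For $\vartheta\ge0$ we also have
$$\|y-(1+\vartheta)Ry\|^2-\|Uy\|^2\le(1+\vartheta-c)(\vartheta-c)\|Ry\|^2\le(1+1/c)\vartheta^2\|Ry\|^2.$$
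Let $X$ be any contraction commuting with $R$, and take $y=Xx_k$. This gives
$$\|Xx_{k+1}\|^2\le\|UXx_k\|^2+\frac Dk,\tag{5.3}$$
where $D=(1+1/c)\sup_kk\vartheta_k^2\|Rx_k\|^2$ is finite and independent of $X$. Taking $X=I,U,U^2,\dots$ in turn, we obtain
$$\|x_n\|^2\le\|U^{n-k}x_k\|^2+D\,\frac{n-k}k\qquad(1\le k\le n).\tag{5.4}$$

*Step 1: Boundedness.* Put $\Lambda=(1+\theta)^2$ and choose an integer $J$ with $Jc(1-c)\ge\Lambda$. Let $|z|\le1$ and $r=1-z$, so that $2\operatorname{Re}r\ge|r|^2$. For $0\le\nu\le1+\theta$,
$$|1-cr|^{2J}|1-\nu r|^2\le\big(1-c(1-c)|r|^2\big)^J\big(1+\Lambda|r|^2\big)\le1.$$
By Lemma 2.3, $U^J(I-\nu R)$ is a contraction. All these operators commute, so $\|U^{J(k-1)}x_k\|\le\|x_1\|$.

For $k=\lceil n/(J+1)\rceil$ we have $J(k-1)\le n-k\le Jk$. Thus (5.4) gives
$$\|x_n\|^2\le B:=\|x_1\|^2+DJ\qquad(n\ge1).$$

*Step 2: Factorial decay.* For an integer $n\ge\Lambda$, put $A_n=\sqrt n\,R$ and $Q_n=(I+A_n)^{-1}$. Since $R$ is bounded and monotone, $Q_n$ is a contraction commuting with $R$. From $Q_nA_n=I-Q_n$ we get $\|Q_nR\|\le2/\sqrt n$. As $x_1\in\overline{\operatorname{ran}R}$, it follows that $Q_nx_1\to0$.

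Write $E_j(k)=\|Q_n^jx_k\|^2$. For $j\ge1$, monotonicity of $R$ gives
$$E_j(k+1)\le E_j(k)+\Lambda\|RQ_n^jx_k\|^2,$$
$$E_{j-1}(k)=\|(I+A_n)Q_n^jx_k\|^2\ge E_j(k)+n\|RQ_n^jx_k\|^2.$$
Hence
$$E_j(k+1)\le\Big(1-\frac\Lambda n\Big)E_j(k)+\frac\Lambda nE_{j-1}(k).$$
We know that $E_0(k)\le B$, and that $E_j(1)\le\|Q_nx_1\|^2$ for $j\ge1$. Induction on $k$, using Pascal's rule, now yields
$$E_j(k)\le\|Q_nx_1\|^2+B\binom{k-1}j\Big(\frac\Lambda n\Big)^j\le\|Q_nx_1\|^2+\frac{B\Lambda^j}{j!}\qquad(j\ge0,\ k\le n).\tag{5.5}$$

*Step 3: An index with little dissipation.* Fix $\eta\in(0,1/2)$. Let $I_n$ be the set of integers in $[(1-\eta)n,n]$, which has at least $\eta n$ elements. Apply (5.3) with $X=Q_n^j$, use (5.2), and sum over $I_n$:
$$c\sum_{k\in I_n}\langle RQ_n^jx_k,Q_n^jx_k\rangle\le B+3D\qquad(j\ge0).$$
Multiply by $2^{-j}$, sum over $j$, and average over $k$. We find an index $k_n\in I_n$ such that the vectors $y_j^n=Q_n^jx_{k_n}$ satisfy
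$$\langle Ry_j^n,y_j^n\rangle\le\frac{2^{j+1}(B+3D)}{c\eta n}\qquad\text{for all }j\ge0.\tag{5.6}$$
Put also $y_{-1}^n=(I+A_n)x_{k_n}$. Since $\|A_ny_0^n\|^2\le2n\langle Ry_0^n,y_0^n\rangle$, the sequence $\{y_{-1}^n\}_n$ is bounded.

*Step 4: Log-convexity.* The symmetric form
$$[y,y']_n=\langle A_ny,y'\rangle+\langle y,A_ny'\rangle$$
is positive semidefinite. By (5.6), $[y_j^n,y_j^n]_n\to0$ for each $j\ge0$. The Cauchy–Schwarz inequality then gives $[y_j^n,y_{j+1}^n]_n\to0$. Monotonicity gives $\|(I-A_n)y\|\le\|(I+A_n)y\|$. Therefore, for each $j\ge0$,
$$\begin{aligned}\|y_j^n\|^2&=\langle y_j^n,(I+A_n)y_{j+1}^n\rangle\\&=\langle(I-A_n)y_j^n,y_{j+1}^n\rangle+[y_j^n,y_{j+1}^n]_n\\&\le\|y_{j-1}^n\|\,\|y_{j+1}^n\|+o(1).\end{aligned}$$

Suppose that $x_{k_n}\not\to0$. Along a diagonal subsequence, the limits $\ell_j=\lim\|y_j^n\|$ exist and are finite for all $j\ge-1$, with $\ell_0>0$. They satisfy $\ell_j^2\le\ell_{j-1}\ell_{j+1}$ for $j\ge0$. Hence all $\ell_j$ are positive, and $\ell_j\ge\ell_0(\ell_0/\ell_{-1})^j$. But (5.5) gives $\ell_j^2\le B\Lambda^j/j!$, a contradiction for large $j$.

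Thus $x_{k_n}\to0$. Now (5.4) with $k=k_n$ gives $\limsup\|x_n\|^2\le2D\eta$. Since $\eta$ was arbitrary, $x_n\to0$. □

**Theorem 5.2.** *Let Assumption 3.1 hold, let the problem be affine, and let the parameters be stationary. If $\epsilon_m=O(m^{-1/2})$, then $u_m\to P_\Gamma w_1$.*

*Proof.* We have $u_{m+1}=Tw_m$ for a single affine map $T$. The point $w_1$ is arbitrary, so (4.2) holds at every point of $\mathcal H$. It shows that $\Gamma\subset F(T)$. It also shows that the residual vanishes at each fixed point of $T$, so $F(T)=\Gamma$.

Move the origin to a point of $\Gamma$. Then $T$ is linear and satisfies (5.1). By (3.1), Theorem 5.1 applies to $\{w_m\}$. □

For polyhedral problems, we show that each late step is normal to $\Gamma$ at a nearby point. The next lemma says that such steps cannot accumulate. Its induction is of the kind used for products of projections by Amemiya and Ando [4] and Meshulam [18]; see also [9].

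**Lemma 5.3.** *For each nonempty polyhedron $P$ in a Euclidean space, there is a constant $C$ with the following property. Let $x_0,\dots,x_n$ be points, and suppose that for each $k<n$ there is $\bar x_k\in P$ with*
$$\|x_k-\bar x_k\|\le\eta,\qquad\|x_k-x_{k+1}\|\le\eta,\qquad x_k-x_{k+1}\in\mathcal N_P(\bar x_k).$$
*Then $\|x_n-x_0\|\le C\eta$.*

*Proof.* Write $P=\{x:\langle a_i,x\rangle\le b_i,\ 1\le i\le q\}$ with $\|a_i\|=1$. Let $I_k$ be the set of constraints active at $\bar x_k$. The $k$th step lies in $\operatorname{span}\{a_i:i\in I_k\}$. For $i\in I_k$, both of its endpoints are within $2\eta$ of the hyperplane $H_i=\{x:\langle a_i,x\rangle=b_i\}$.

We prove by induction a bound $C_l\eta$ for all sequences such that $I=\bigcup_{k<n}I_k$ has at most $l$ elements. We can take $C_0=0$. For the induction step, let $i\in I$, and let $k$ be the first index with $i\in I_k$. The steps from $x_0$ to $x_k$ involve at most $l-1$ constraints. Hence $\operatorname{dist}(x_0,H_i)\le(C_{l-1}+2)\eta$. Using the last such index gives the same bound for $x_n$. Thus
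$$\max_{i\in I}|\langle a_i,x_n-x_0\rangle|\le2(C_{l-1}+2)\eta.$$
The function $\max_{i\in I}|\langle a_i,\cdot\rangle|$ is a norm on $\operatorname{span}\{a_i:i\in I\}$, and this subspace contains $x_n-x_0$. There are only finitely many sets $I$, so a constant $C_l$ exists. Take $C=C_q$. □

**Theorem 5.4.** *Let Assumption 3.1 hold and let the problem be polyhedral. If $\epsilon_m\to0$, then $\{u_m\}$ converges to a point $u^*\in\Gamma$. If $\epsilon_m=O(m^{-s})$ with $s>0$, then $\|u_m-u^*\|=O(m^{-s})$. If the caps decay geometrically, then the convergence is R-linear.*

*Proof.* Consider the set
$$\Omega=\{(v,g,z,h_1,\dots,h_N):v\in\mathcal G,\ g\in\mathcal Kv+\mathcal N_{\mathcal G}(v),\ z\in\mathcal H,\ h_i=z-S_iz\}.$$
The graph of $\mathcal N_{\mathcal G}$ is a finite union of polyhedra, one for each set of active constraints. So $\Omega$ is a finite union of polyhedra $\Omega_l$.

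Put $\iota(x)=(x,0,x,0,\dots,0)$. Then $\iota(x)\in\Omega$ exactly when $x\in\Gamma$. Thus $\Gamma$ is a convex finite union of polyhedra, and hence a polyhedron.

*Step 1: A nearby solution.* We argue as Robinson does in [23]. By (4.1), for $m\ge m_0$ the point
$$\xi_m=(v_m,g_m,z_m,h_{m,1},\dots,h_{m,N})$$
lies in $\Omega$, and $\|\xi_m-\iota(w_m)\|$ is at most a constant times $e_m$. Apply Lemma 2.4 to each $\Omega_l$ and the subspace $\iota(\mathcal H)$. We obtain $\eta_0>0$ and $\kappa\ge2$ with the following property. Whenever $m\ge m_0$ and $e_m\le\eta_0$, there is $\bar w_m\in\Gamma$ such that
$$\|w_m-\bar w_m\|\le\kappa e_m,\quad\text{and}\quad\xi_m,\ \iota(\bar w_m)\text{ lie in the same }\Omega_l.\tag{5.7}$$

*Step 2: The step is normal to $\Gamma$.* Let $p^*\in\Gamma$. By Condition A, every element of $\Omega$ satisfies $\langle g,v-p^*\rangle\ge0$ and $\langle h_i,z-p^*\rangle\ge0$.

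When (5.7) holds, apply these inequalities to $(1-t)\iota(\bar w_m)+t\xi_m\in\Omega_l$, divide by $t$, and let $t\downarrow0$. We get
$$\langle g_m,\bar w_m-p^*\rangle\ge0,\qquad\langle h_{m,i},\bar w_m-p^*\rangle\ge0.$$
Since $p^*\in\Gamma$ was arbitrary, (4.4) gives
$$r_m\in\mathcal N_\Gamma(\bar w_m).\tag{5.8}$$

*Step 3: The distance to $\Gamma$ tends to zero.* Let $D_m=\operatorname{dist}(w_m,\Gamma)$. By (5.7), $e_m\ge\min\{\eta_0,D_m/\kappa\}$ for $m\ge m_0$. Taking $p^*=P_\Gamma w_m$ in (4.3) gives
$$D_{m+1}^2\le D_m^2-\rho\min\{\eta_0^2,D_m^2/\kappa^2\}+\tfrac2\rho\epsilon_{m+1}^2.\tag{5.9}$$
Fix $\eta>0$. For large $m$, the number $D_m^2$ decreases by a fixed positive amount whenever it is at least $\eta$, and otherwise it increases by at most $\eta$. Hence $\limsup D_m^2\le2\eta$, and so $D_m\to0$.

*Step 4: Convergence.* By (4.2), $\rho(e_m^2+\|r_m\|^2)\le D_m^2$. So (5.7) and (5.8) hold for all large $m$. By (3.1) and Lemma 5.3, there is a constant $C'$ such that, for large $m$,
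$$\|w_n-w_m\|\le C'\sup_{j\ge m}D_j\qquad(n\ge m).$$
Thus $\{w_m\}$ converges to some $u^*\in\Gamma$, and
$$\|u_m-u^*\|\le\epsilon_m+C'\sup_{j\ge m}D_j.$$
For large $m$, (5.9) reads $D_{m+1}^2\le(1-\rho/\kappa^2)D_m^2+2\epsilon_{m+1}^2/\rho$. Iterating this inequality gives both rates. □

## 6. Examples and sharpness

In this section the caps are nonincreasing, the parameters are stationary, and
$$a=\alpha\phi,\qquad\sigma=\beta\mu<\tfrac12,\qquad\theta\ge2/a.$$
We take $\mathcal G=\mathcal H$, $S_i=I$, $u_0=u_1$ and $\mathcal K=M/(\beta\lambda_1)$, where $M$ is monotone, is $\sigma$-Lipschitz and has a zero. Then Condition A holds with $L=\mu/\lambda_1$, and
$$r_m=Rw_m,\qquad\text{where }Rw=aM(w-Mw).$$
The map $R$ has Lipschitz constant at most $a\sigma(1+\sigma)<1$.

For $k\ge0$, put $x_k=u_{2k+2}$ and $\hat\epsilon_k=\epsilon_{2k+3}$. Then $x_0=(I-R)u_1$ and
$$x_{k+1}=(I-R)(x_k-\nu_kRx_k),\qquad\nu_k=1+\min\Big\{\theta,\frac{\hat\epsilon_k}{\|Rx_k\|}\Big\}.\tag{6.1}$$

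We identify $\mathbb R^2$ with $\mathbb C$. For $\omega>0$, multiplication by $\zeta_\omega=\mathrm i\omega+\omega^3$ is a monotone operator. The corresponding map $R$ is multiplication by
$$b_\omega=a\zeta_\omega(1-\zeta_\omega)=a(\mathrm i\omega+\omega^2+\omega^3)+O(\omega^4).$$
Uniformly for $1\le\nu\le1+\theta$, as $\omega\to0$,
$$\log|(1-b_\omega)(1-\nu b_\omega)|^2=f(\nu)\omega^2-2a(1+\nu)\omega^3+O(\omega^4),$$
where $f(\nu)=(a\nu-1)^2+(1-a)^2-2$. Note that $f\ge-2$, and that $f(\nu)\ge2a^2$ for $\nu\ge1+2/a$.

We can therefore fix $C_1>0$ and $\omega_*\in(0,1)$ such that, for $0<\omega\le\omega_*$ and $1\le\nu\le1+\theta$,
$$\omega^2\big(f(\nu)-C_1\omega\big)\le\log|(1-b_\omega)(1-\nu b_\omega)|^2\le\omega^2\big(f(\nu)-a\omega\big),\tag{6.2}$$
and also $|\zeta_\omega|<\sigma$, $\ |b_\omega|\le2\omega$, $\ \operatorname{Im}b_\omega>0$ and $C_1\omega<2a^2$.

By compactness, there are $c_0>0$ and a closed disc $\mathcal B$ of positive radius centred at $b_{\omega_*}$ such that, for $b,b'\in\mathcal B$,
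$$|(1-b')(1-\nu b)|\ge\begin{cases}c_0,&1\le\nu\le1+\theta,\\1,&1+2/a\le\nu\le1+\theta.\end{cases}\tag{6.3}$$
None of these choices depends on the caps.

**Lemma 6.1.** *Let $\{x_k\}$ satisfy (6.1). Suppose that complex numbers $y_k$ satisfy $y_0\ne0$, $\|Rx_k\|\le|y_k|$ and*
$$y_{k+1}=(1-b')(1-\nu_kb)y_k$$
*for some $b,b'\in\mathcal B$ depending on $k$. Then there is $c>0$ with $|y_k|\ge c\hat\epsilon_k$ for all $k$.*

*Proof.* If $\nu_k\ge1+2/a$, then $|y_{k+1}|\ge|y_k|$ by (6.3). Otherwise, since $\theta\ge2/a$, we have $\hat\epsilon_k/\|Rx_k\|<2/a$. Then $|y_{k+1}|\ge c_0|y_k|\ge c_0a\hat\epsilon_k/2$. The caps are nonincreasing, so induction gives the claim with $c=\min\{|y_0|/\hat\epsilon_0,\ c_0a/2\}$. □

**Example 6.2** (A polyhedral problem). Let $\mathcal H=\mathbb C$, $Mu=\zeta_{\omega_*}u$ and $u_1\ne0$. Then $\Gamma=\{0\}$. Lemma 6.1 with $y_k=x_k$ gives
$$|u_{2k+2}|\ge c\,\epsilon_{2k+3}.$$
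So convergence to the solution requires $\epsilon_m\to0$. The rate $O(m^{-s})$ in Theorem 5.4 is also attained.

**Example 6.3** (A nonlinear problem in $\mathbb R^3$). Here oscillation across the solution set produces a second-order drift along it. A similar mechanism is known for normalized gradient descent [5].

Let $\mathcal H=\mathbb R\times\mathbb C$ and $\zeta=\zeta_{\omega_*}$. Define
$$\Pi=\{(s,y):s\le-|y|^2/2\},\qquad M(s,y)=(0,\zeta y)+\kappa P_\Pi(s,y).$$
We choose $\kappa>0$ so small that $|\zeta|+\kappa\le\sigma$ and
$$a(\zeta+\kappa q')(1-\zeta-\kappa q)\in\mathcal B\qquad\text{for all }q,q'\in[0,1].$$
Then $M$ is monotone and $\sigma$-Lipschitz. We claim that *if $u_1=(0,1)$ and $\sum\epsilon_m^2=\infty$, then $\{u_m\}$ is unbounded.*

For $w=(s,y)$ with $s\ge0$, let $q=q(w)\in(0,1]$ solve $q(1+s+q^2|y|^2/2)=1$. Then
$$P_\Pi w=(-q^2|y|^2/2,\ qy).$$
Indeed, $w$ minus this boundary point is a nonnegative multiple of the outer normal $(1,qy)$. In particular, $M(s,0)=0$. Also, $q(w)\ge(1+s+|y|^2/2)^{-1}$.

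The point $v=w-Mw$ has a nonnegative first coordinate. Its second coordinate is $y'=(1-\zeta-\kappa q)y$, and $|y'|\ge|y|/2$. With $q'=q(v)$ we get
$$Rw=\big(-\tfrac12a\kappa q'^2|y'|^2,\ by\big),\qquad b=a(\zeta+\kappa q')(1-\zeta-\kappa q)\in\mathcal B.\tag{6.4}$$
Moreover, $\|Rw\|=\|Rw-R(s,0)\|\le|y|$.

By (3.1) and (6.4), the first coordinate of $w_m$ is nonnegative and nondecreasing. Lemma 6.1 applies to the second coordinates $y_k$ of $x_k$, so $|y_k|\ge c\hat\epsilon_k$.

Suppose that $\{u_m\}$ is bounded. Then the numbers $q'$ along the run are bounded away from zero. By (6.4), the first coordinate grows by at least $c'\hat\epsilon_k^2$ from $x_k$ to $x_{k+1}$, for some $c'>0$. Hence $\sum\hat\epsilon_k^2<\infty$. Since the caps are nonincreasing, $\sum\epsilon_m^2<\infty$, which proves the claim.

**Example 6.4** (A linear problem with a unique solution). Let $W=\{2^{-l}\omega_*:l=0,1,\dots\}$, and regard $\mathcal H=\ell^2(W;\mathbb C)$ as a real Hilbert space. Define
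$$(Mx)(\omega)=\zeta_\omega x(\omega).$$
This operator is linear, compact and strictly monotone, and $\Gamma=\{0\}$. We claim that *if $\sup_mm\epsilon_m^2=\infty$, then $\{u_m\}$ is unbounded for some starting point.*

Since the caps are nonincreasing, $\sup_kk\hat\epsilon_k^2=\infty$. Put $\omega_1=\omega_*$. Given $\omega_{j-1}$, let $L_j=j^3/\omega_{j-1}$ and choose an integer $n_j$ such that
$$n_j\hat\epsilon_{n_j}^2\ge4j^2L_j,\qquad\frac{4L_j}{n_j}\le\frac{\omega_{j-1}^2}{j^2},\qquad\exp\Big(-\frac{a\omega_{j-1}^3n_j}{2j}\Big)\le\frac1{n_j}.\tag{6.5}$$
This is possible because the first condition holds for infinitely many integers, and the other two hold for all large ones. Next choose $\omega_j\in W$ with $L_j\le n_j\omega_j^2<4L_j$. Then
$$\omega_j\le\omega_{j-1}/j,\qquad\hat\epsilon_{n_j}\ge j\omega_j,\qquad1/n_j\le\omega_j^2.\tag{6.6}$$

Let $x_0(\omega_j)=2^{-j}$ for $j\ge1$, and let the other coordinates of $x_0$ be zero. Take $u_1=(I-R)^{-1}x_0$, which exists because $\|R\|<1$. With $G_k=\sum_{i<k}f(\nu_i)$, inequality (6.2) gives
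$$4^{-j}e^{\omega_j^2(G_k-C_1\omega_jk)}\le|x_k(\omega_j)|^2\le4^{-j}e^{\omega_j^2(G_k-a\omega_jk)}.\tag{6.7}$$

Suppose that $\|x_k\|\le B$ for all $k$, where $B\ge1$. Let $j$ be large and $n_j/j\le k\le n_j$. Then $\omega_j^{-2}\le n_j/L_j\le k\omega_{j-1}/j^2$. So the left inequality in (6.7) yields
$$G_k\le k\omega_{j-1}\Big(\frac{C_1}j+\frac{\log(4^jB^2)}{j^2}\Big)\le\frac a2k\omega_{j-1}.\tag{6.8}$$
For $l<j$ we have $\omega_l\ge\omega_{j-1}$. The right inequality in (6.7), with (6.8), (6.5) and (6.6), then gives
$$|x_k(\omega_l)|^2\le4^{-l}e^{-a\omega_{j-1}^3k/2}\le4^{-l}\omega_j^2.$$
For $l\ge j$ we have $|b_{\omega_l}|\le2\omega_j$. Combining the two ranges,
$$\|Rx_k\|^2\le\omega_j^2+4B^2\omega_j^2\le9B^2\omega_j^2.$$
Once $j\ge3\theta B$, this implies $\theta\|Rx_k\|\le j\omega_j\le\hat\epsilon_k$. So the cap is inactive, and $\nu_k=1+\theta$.

Hence $f(\nu_k)\ge2a^2$ throughout $n_j/j\le k\le n_j$, while $f(\nu_k)\ge-2$ for smaller $k$. It follows that $\liminf_jG_{n_j}/n_j\ge2a^2$. This contradicts (6.8), because $\omega_{j-1}\to0$. The claim is proved.

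Theorems 4.2, 5.2 and 5.4, together with these three examples, answer the question of Section 1.

**Theorem 6.5.** *Fix stationary parameters satisfying Condition B with $\theta\ge2/(\alpha\phi)$, and fix nonincreasing caps. Consider the problems satisfying Condition A with $L\le\mu/\lambda_1$. Algorithm 3.2 converges weakly to a point of $\Gamma$ from all starting points*

(i) *on all these problems if and only if $\sum\epsilon_m^2<\infty$;*

(ii) *on all the affine ones if and only if $\epsilon_m=O(m^{-1/2})$;*

(iii) *on all the polyhedral ones if and only if $\epsilon_m\to0$.*

*In (ii) and (iii), the convergence is then strong.*

**Remark 6.6.** (1) With $\epsilon_m=m^{-1/3}$, Examples 6.3 and 6.4 satisfy all the hypotheses of [21, Lemma 4.2]. That weak convergence statement therefore needs a further assumption. The difficulty is a sign in [21, (4.34)], where the factor $1-\alpha_{2m}+\theta_{2m+1}\alpha_{2m}$ should be $1-\alpha_{2m}-\theta_{2m+1}\alpha_{2m}$.

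(2) Alternation is essential to all three sufficient conditions. Suppose that we extrapolate at every step, with $\mathcal G=\mathcal H=\mathbb R$, $\mathcal K=0$, $S_i=I$, $\theta\ge1$, nonincreasing caps and $u_1-u_0=\epsilon_1$. Then $u_{m+1}-u_m=\epsilon_m$ for all $m$, so convergence requires $\sum\epsilon_m<\infty$.

## 7. Application to image restoration

Let $F$ be a blurring matrix and $b$ an observed image. The LASSO model is
$$\min_{u\in\mathbb R^n}\ \tfrac12\|Fu-b\|^2+\kappa\|u\|_1,\qquad\kappa>0.\tag{7.1}$$
Following Figueiredo et al. [12], write $u=u^+-u^-$ with $(u^+,u^-)\in\mathcal G=\mathbb R_+^{2n}$. Then (7.1) becomes the VIP with
$$\mathcal K(u^+,u^-)=\big(F^{\mathsf T}(Fu-b)+\kappa\mathbf 1,\ -F^{\mathsf T}(Fu-b)+\kappa\mathbf 1\big).$$
This operator is the gradient of a convex quadratic function that is coercive on $\mathcal G$. With $S_i=I$, the problem is therefore polyhedral and satisfies Condition A. Theorem 5.4 gives the following result.

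**Corollary 7.1.** *Under Condition B and $\epsilon_m\to0$, the images $u_m^+-u_m^-$ produced by Algorithm 3.2 converge to a solution of (7.1). If $\epsilon_m=O(m^{-s})$ with $s>0$, the error is $O(m^{-s})$.*

Neither a rank condition on $F$ nor uniqueness of the solution is needed. So the cap condition of [21], although insufficient in general, is valid for this formulation of the restoration problem, for every $\theta>0$ and with the adaptive step sizes.

## 8. Conclusion

For large alternated inertia, stationary parameters and nonincreasing caps, the admissible caps have been determined exactly on three classes of problems satisfying Condition A. They are the square summable sequences in general, the $O(m^{-1/2})$ sequences for affine problems, and the null sequences for finite-dimensional polyhedral problems. The first and third conditions remain sufficient with adaptive step sizes and variable relaxation. We have not settled whether the affine theorem extends to such parameters, or which caps are necessary when $\theta<2/(\alpha\phi)$.
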